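# A Short Convergence Proof for Randomized Block Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized block Frank-Wolfe (RB-FW) minimizes a smooth function over a product of compact convex sets by moving a few randomly drawn blocks at a time. Zhang, Wang, Romero, and Giannakis proved its convergence for a broad class of feasible step sizes, with explicit rates for convex and nonconvex objectives. This note gives a shorter, self-contained proof of their guarantees, with no added hypothesis and no loss in any constant. The primal bound follows by comparing each step directly with a move toward a minimizer. One inequality for reciprocal step sizes replaces the separate analyses of their two step-size families. The $\mathcal O(1/\sqrt t)$ rate of line search follows by substituting a constant step into a bound already at hand.

## I. Introduction

The Frank-Wolfe (FW) method [2], [3] is attractive whenever linear minimization over the feasible set costs less than projection. If that set is a Cartesian product, an iteration can be made cheaper still by updating one random block [4], or several in parallel [5].

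The parallel step sizes of [5] can exceed one, and so may produce infeasible iterates. Zhang, Wang, Romero, and Giannakis [1] resolved this difficulty. Their main result is that RB-FW, with any number of blocks per iteration, remains feasible and converges at explicit rates. It comprises general primal and duality-gap bounds [1, Thms. 1 and 2], the rates of a polynomial and a recursive step-size family [1, Cors. 1 and 2], and an extension to nonconvex objectives [1, Thms. 3 and 4]. For classical FW, the closest analyses are those of Freund and Grigas [6] for general step sizes and of Lacoste-Julien [7] for nonconvex objectives.

All these statements of [1] are proved below from the definitions. The savings are as follows.

| Part of [1] | Argument in [1] | Argument here |
|---|---|---|
| Theorem 1 | Descent in terms of the duality gap, conversion to primal error, rescaling, unrolling | Comparison with a minimizer and one induction |
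| Lemmas 2 and 3 | Two auxiliary functions and their derivatives, two inductions, two estimates of radicals | One factored difference of squares |
| Corollaries 1 and 2 | Shifted window and constrained optimization of its position | One substitution for both families |
| Theorems 2, 3, and 4 | Three summations, with a clipped quadratic minimization and two cases for the last | One summation and no cases |

Theorems 1 and 2 of [1] already had brief proofs. The ones here rest on the same recursions, so the gain for those two bounds alone is modest. The substantial simplification is in reaching the convergence rates, both convex and nonconvex.

The individual devices have precedents:

- Expected descent is due to [4], [5]. Comparing a FW step with a move toward an arbitrary feasible point is classical, and is emphasized in [8].
- Summation over a final window of iterations appears in [1], [3], [4], [6]. The window used below is the one produced by the optimization in [1].
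- Reciprocal step sizes are standard for accelerated gradient methods [9], [10], where the same recursion arises after rescaling.
- Constant steps of order $1/\sqrt t$ are analyzed for nonconvex FW in [11] and [12, Thm. 4.7]. Line search is compared with prescribed steps in [1, Remark 1], and a related nonconvex comparison occurs in [13].

Section II fixes the setting. Sections III and IV treat convex and nonconvex programs, Section V specializes to classical FW, and Section VI closes the note. Three short proofs are placed in the Appendix.

As for notation, vectors are boldface and sets are calligraphic. The gradient with respect to block $n$ is $\nabla_n f$, and $\lceil\cdot\rceil$ is the ceiling function.

## II. Preliminaries

Consider minimizing a differentiable function $f$ over $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_{N_b}$, where each factor is nonempty, compact, and convex. Fix a minimizer $\mathbf x^*$ and a number $B\in\{1,\dots,N_b\}$, and put $\alpha:=B/N_b$.

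**Algorithm 1 (RB-FW).** Start from $\mathbf x^0\in\mathcal X$. For $t=0,1,\dots$:

1. Draw a set $\mathcal B_t$ of $B$ blocks uniformly, independently of the past.
2. For $n\in\mathcal B_t$, find $\mathbf s_n^t\in\arg\min_{\mathbf s_n\in\mathcal X_n}\langle\nabla_nf(\mathbf x^t),\mathbf s_n\rangle$.
3. Let $\mathbf y^t(\gamma)$ have blocks $(1-\gamma)\mathbf x_n^t+\gamma\mathbf s_n^t$ for $n\in\mathcal B_t$, and $\mathbf x_n^t$ otherwise. Set $\mathbf x^{t+1}=\mathbf y^t(\gamma)$, where $\gamma\in[0,1]$ is either prescribed in advance or minimizes $f(\mathbf y^t(\gamma))$ (exact line search).

Every iterate is feasible because each $\mathcal X_n$ is convex. Ties are broken by any fixed rule, so all expectations below are finite sums.

Call a deterministic sequence $\{\gamma_t\}\subset[0,1]$ a *reference sequence* for the algorithm if

$$f(\mathbf x^{t+1})\le f(\mathbf y^t(\gamma_t)),\qquad t\ge0. \tag{1}$$

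Prescribed step sizes are their own reference sequence. Under exact line search, every sequence in $[0,1]$ is a reference sequence. From now on, $\{\gamma_t\}$ denotes a reference sequence, which covers both variants at once.

The *set curvature* $C_f^{\mathcal B}$ is the least constant for which

$$f(\mathbf y)\le f(\mathbf x)+\gamma\sum_{n\in\mathcal B}\langle\nabla_nf(\mathbf x),\mathbf s_n-\mathbf x_n\rangle+\frac{\gamma^2}{2}C_f^{\mathcal B} \tag{2}$$

holds for all $\mathbf x\in\mathcal X$, $\mathbf s_n\in\mathcal X_n$, and $\gamma\in[0,1]$. Here $\mathbf y$ has blocks $(1-\gamma)\mathbf x_n+\gamma\mathbf s_n$ for $n\in\mathcal B$, and $\mathbf x_n$ otherwise. Taking $\mathbf s_n=\mathbf x_n$ shows that $C_f^{\mathcal B}\ge0$. Let $C$ be the average of $C_f^{\mathcal B}$ over all sets of $B$ blocks. This is the constant $\bar C_f^B$ of [1], assumed finite as it is there.

Progress is measured by the primal error and the duality gap,

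$$h(\mathbf x):=f(\mathbf x)-f(\mathbf x^*),\qquad g(\mathbf x):=\max_{\mathbf z\in\mathcal X}\langle\nabla f(\mathbf x),\mathbf x-\mathbf z\rangle,$$

both of which are nonnegative on $\mathcal X$. Write

$$h_t:=\mathbb E[h(\mathbf x^t)],\qquad g_t:=\min_{0\le k\le t}\mathbb E[g(\mathbf x^k)].$$

## III. RB-FW with Feasible Step Sizes

### A. Convergence for convex programs

The algorithm enters the analysis through one inequality, which does not require convexity of $f$.

**Lemma 1.** *For any $\mathbf z\in\mathcal X$ determined by $\mathbf x^t$,*

$$\mathbb E[h(\mathbf x^{t+1})\mid\mathbf x^t]\le h(\mathbf x^t)-\alpha\gamma_t\langle\nabla f(\mathbf x^t),\mathbf x^t-\mathbf z\rangle+\frac C2\gamma_t^2. \tag{3}$$

The proof is in Appendix A. With denominators cleared, the step-size condition of [1] reads

$$0<\gamma_t\le1,\qquad(1-\alpha\gamma_{t+1})\gamma_t^2\le\gamma_{t+1}^2,\qquad t\ge0. \tag{4}$$

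**Theorem 1 (Primal bound; [1, Thm. 1]).** *If $f$ is convex and (4) holds, then for $t\ge1$,*

$$h_t\le\gamma_{t-1}^2M_t,\qquad\text{where}\quad M_t:=\frac{1-\alpha\gamma_0}{\gamma_0^2}\,h_0+\frac{tC}{2}. \tag{5}$$

*Proof.* Take $\mathbf z=\mathbf x^*$ in (3). By convexity the inner product is at least $h(\mathbf x^t)$, so

$$h_{t+1}\le(1-\alpha\gamma_t)h_t+\frac C2\gamma_t^2. \tag{6}$$

At $t=0$ this says $h_1\le\gamma_0^2M_1$. If (5) holds at some $t\ge1$, then (6) and (4) give

$$h_{t+1}\le(1-\alpha\gamma_t)\gamma_{t-1}^2M_t+\frac C2\gamma_t^2\le\gamma_t^2M_{t+1}.\qquad\blacksquare$$

A second choice of $\mathbf z$ supplies every gap bound in this note.

**Theorem 2 (Gap bound; [1, Thms. 2 and 3]).** *For $f$ convex or not, and $0\le K\le t$,*

$$\alpha g_t\sum_{k=K}^t\gamma_k\le h_K+\frac C2\sum_{k=K}^t\gamma_k^2. \tag{7}$$

*In particular, if $\{\gamma_t\}$ is positive and nonincreasing, then*

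$$g_t\le\frac{h_K}{\alpha(t-K+1)\gamma_t}+\frac{C\gamma_K^2}{2\alpha\gamma_t}. \tag{8}$$

*Proof.* At iteration $k\le t$, let $\mathbf z$ attain the maximum defining $g(\mathbf x^k)$. Taking expectations in (3) gives

$$\alpha\gamma_kg_t\le h_k-h_{k+1}+\frac C2\gamma_k^2.$$

Sum over $K\le k\le t$ and use $h_{t+1}\ge0$ to obtain (7). For (8), use $\gamma_t\le\gamma_k\le\gamma_K$. $\blacksquare$

### B. The two step-size families

The families introduced in [1] are

$$\gamma_t=\frac{2}{qt^\rho+2},\qquad 0<q\le\alpha,\quad\tfrac12<\rho\le1, \tag{9}$$

and

$$\gamma_0=1,\qquad\gamma_{t+1}=\frac{\sqrt{\alpha^2\gamma_t^4+4\gamma_t^2}-\alpha\gamma_t^2}{2}. \tag{10}$$

Both are best understood through $a_t:=1/\gamma_t$. The second condition in (4) becomes $a_{t+1}^2-a_t^2\le\alpha a_{t+1}$, that is,

$$\boxed{\;a_{t+1}-a_t\le\alpha\,\frac{a_{t+1}}{a_{t+1}+a_t}\;} \tag{11}$$

and the right-hand side lies in $[\alpha/2,\alpha]$ whenever $a_{t+1}\ge a_t>0$. This observation yields the next lemma; see Appendix B.

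**Lemma 2 ([1, Lemmas 2 and 3]).** *Both (9) and (10) are nonincreasing and satisfy (4). In addition, (10) obeys*

$$\frac1{\alpha t+1}\le\gamma_t\le\frac2{\alpha t+2}. \tag{12}$$

The two families can now be handled together.

**Corollary 1 (Convex rates; [1, Cors. 1 and 2]).** *Let $f$ be convex, and let $\{\gamma_t\}$ be (9) or (10). In the latter case, set $q=\alpha$ and $\rho=1$. Then for $t\ge1$,*

$$h_t\le\frac{4(1-\alpha)h_0+2tC}{[q(t-1)^\rho+2]^2}, \tag{13}$$

$$g_t\le\frac{(2\rho+1)^{2\rho+1}}{\alpha q^2(2\rho)^{2\rho}}\cdot\frac2{\gamma_t}\cdot\frac{(t+1)C+2(1-\alpha)h_0}{t^{2\rho+1}}. \tag{14}$$

The proof is in Appendix C. For (9), one has $2/\gamma_t=qt^\rho+2$, and these are exactly the bounds of [1, Cor. 1]. For (10), inequality (12) turns (14) into

$$g_t\le\frac{27(\alpha t+1)}{2\alpha^3t^3}\big[(t+1)C+2(1-\alpha)h_0\big], \tag{15}$$

which together with (13) is [1, Cor. 2].

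*Remark 1.* Exact line search admits $2/(\alpha t+2)$ as a reference sequence. The convex line-search bounds of [1, Remark 1] are therefore contained in Corollary 1.

*Remark 2.* Although it is not needed above, the induction of Theorem 1 gives a second bound under the same hypotheses:

$$h_t\le\gamma_{t-1}^2M_0+\frac C\alpha\gamma_{t-1},\qquad t\ge1. \tag{16}$$

The case $t=1$ follows from (5), since $\gamma_0/2\le1/\alpha$. For $t\ge1$, taking square roots in (4) shows that

$$(1-\alpha\gamma_t)\gamma_{t-1}\le\gamma_t\sqrt{1-\alpha\gamma_t}\le\gamma_t-\frac\alpha2\gamma_t^2.$$

Inserting (16) into (6) therefore yields

$$h_{t+1}\le\gamma_t^2M_0+\frac C\alpha\Big(\gamma_t-\frac\alpha2\gamma_t^2\Big)+\frac C2\gamma_t^2=\gamma_t^2M_0+\frac C\alpha\gamma_t.$$

For (9) with $\rho<1$, this sharpens the primal rate $\mathcal O(t^{1-2\rho})$ of [1] to $\mathcal O(t^{-\rho})$, the order familiar from Chung's lemmas on such recursions [14].

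## IV. RB-FW without Convexity

Theorem 2 did not assume convexity, so no new estimate is required. Setting $K=0$ in (7) gives, whenever the denominator is positive,

$$g_t\le\frac{h_0+\frac C2\sum_{k=0}^t\gamma_k^2}{\alpha\sum_{k=0}^t\gamma_k}. \tag{17}$$

This is [1, Thm. 3]. For $\gamma_k=2/(\alpha k+2)$, the numerator is bounded and the denominator grows logarithmically, so $g_t=\mathcal O(1/\log t)$. The faster rate of line search is also a special case of (17).

**Theorem 3 (Nonconvex rate; [1, Thm. 4]).** *With exact line search, for every $t\ge0$,*

$$g_t\le\frac{h_0+C/2}{\alpha\sqrt{t+1}}\le\frac{\max\{2h_0,\,C\}}{\alpha\sqrt{t+1}}. \tag{18}$$

*Proof.* Fix $t$ and apply (17) to the constant reference sequence $\gamma_k\equiv1/\sqrt{t+1}$. This gives the first inequality. The second holds because $h_0+C/2$ is the mean of $2h_0$ and $C$. $\blacksquare$

An algorithm that actually takes this constant step must know $t$ in advance, as in [12, Thm. 4.7]. Here the constant step occurs only in the comparison (1). The line-search iterates do not depend on it, so (18) holds at every $t$ for one and the same algorithm.

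## V. Consequences for Classical FW

When $B=N_b$, the method is deterministic, $\alpha=1$, and $C$ is the usual curvature constant $C_f$. The terms containing $h_0$ vanish from (13) and (14), which for (9) gives [1, Cor. 3]. For (10), the bounds (13) and (15) become

$$h(\mathbf x^t)\le\frac{2tC_f}{(t+1)^2}\le\frac{2C_f}{t+2},\qquad g_t\le\frac{27C_f(t+1)^2}{2t^3},$$

which is [1, Cor. 4].

## VI. Concluding Summary

The convergence guarantees of [1] come from two choices of the comparison point in (3). A minimizer gives the primal bound, and a point attaining the duality gap gives the gap bound. The increments of $1/\gamma_t$ then yield the rates of both step-size families, and a constant reference sequence yields the nonconvex line-search rate.

## Appendix

### A. Proof of Lemma 1

Apply (1) and then (2). Since $\mathbf s_n^t$ minimizes the linear term of block $n$, replacing it by $\mathbf z_n$ preserves the inequality:

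$$f(\mathbf x^{t+1})\le f(\mathbf x^t)+\gamma_t\sum_{n\in\mathcal B_t}\langle\nabla_nf(\mathbf x^t),\mathbf z_n-\mathbf x_n^t\rangle+\frac{\gamma_t^2}{2}C_f^{\mathcal B_t}.$$

Given $\mathbf x^t$, each block belongs to $\mathcal B_t$ with probability $\alpha$, and $C_f^{\mathcal B_t}$ has mean $C$. Averaging and subtracting $f(\mathbf x^*)$ gives (3). $\blacksquare$

### B. Proof of Lemma 2

Both sequences are positive and have $a_0=1$.

For (9), the subadditivity $(t+1)^\rho\le t^\rho+1$ gives $0\le a_{t+1}-a_t\le q/2\le\alpha/2$. Hence (11) holds.

For (10), $\gamma_{t+1}$ is the positive root of $\gamma^2=(1-\alpha\gamma)\gamma_t^2$, so (11) is an equality. Thus $a_{t+1}-a_t$ is positive, and consequently lies in $[\alpha/2,\alpha]$. Summing gives $1+\alpha t/2\le a_t\le1+\alpha t$, which is (12).

In both cases $a_t$ is nondecreasing, so $\gamma_t$ is nonincreasing and at most one. $\blacksquare$

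### C. Proof of Corollary 1

Both families satisfy $\gamma_0=1$ and $\gamma_k\le2/(qk^\rho+2)$. Hence $2M_t=2(1-\alpha)h_0+tC$, and (5) gives (13).

Let $\mu:=2\rho/(2\rho+1)$ and $K:=\lceil\mu t\rceil\in\{1,\dots,t\}$. Then $t-K+1\ge(1-\mu)t$. Subadditivity and $q\le1$ give

$$\frac2{\gamma_{K-1}}\ge q(K-1)^\rho+2\ge qK^\rho\ge q(\mu t)^\rho.$$

Insert $h_K\le\gamma_{K-1}^2M_K$ and $\gamma_K\le\gamma_{K-1}$ into (8). Since $M_K+(t-K+1)C/2=M_{t+1}$,

$$g_t\le\frac{\gamma_{K-1}^2M_{t+1}}{\alpha(t-K+1)\gamma_t}\le\frac{4M_{t+1}}{\alpha q^2\mu^{2\rho}(1-\mu)\,t^{2\rho+1}\gamma_t}.$$

This is (14), because $\mu^{2\rho}(1-\mu)=(2\rho)^{2\rho}/(2\rho+1)^{2\rho+1}$. $\blacksquare$

## References

[1] L. Zhang, G. Wang, D. Romero, and G. B. Giannakis, "Randomized block Frank-Wolfe for convergent large-scale learning," *IEEE Trans. Signal Process.*, 2017; arXiv:1612.08461.

[2] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, 1956.

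[3] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

[4] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher, "Block-coordinate Frank-Wolfe optimization for structural SVMs," in *Proc. ICML*, 2013; arXiv:1207.4747.

[5] Y.-X. Wang, V. Sadhanala, W. Dai, W. Neiswanger, S. Sra, and E. P. Xing, "Parallel and distributed block-coordinate Frank-Wolfe algorithms," in *Proc. ICML*, 2016; arXiv:1409.6086.

[6] R. M. Freund and P. Grigas, "New analysis and results for the Frank-Wolfe method," *Math. Program.*, vol. 155, 2016; arXiv:1307.0873.

[7] S. Lacoste-Julien, "Convergence rate of Frank-Wolfe for non-convex objectives," arXiv:1607.00345, 2016.

[8] P. Richtárik and Z. Tovmasyan, "Frank-Wolfe is approximate broximal gradient descent," arXiv:2611.02942, 2026.

[9] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

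[10] O. Fercoq and P. Richtárik, "Accelerated, parallel, and proximal coordinate descent," *SIAM J. Optim.*, vol. 25, 2015.

[11] S. J. Reddi, S. Sra, B. Póczos, and A. Smola, "Stochastic Frank-Wolfe methods for nonconvex optimization," arXiv:1607.08254, 2016.

[12] S. Pokutta, "The Frank-Wolfe algorithm: A short introduction," arXiv:2311.05313, 2023.

[13] B. Jiang, T. Lin, S. Ma, and S. Zhang, "Structured nonconvex and nonsmooth optimization: Algorithms and iteration complexity analysis," *Comput. Optim. Appl.*, vol. 72, 2019.

[14] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, 1954.
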